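# Closed-Form Updates in Online Linear Regression: Superpolynomial Sparse-Regret Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative updates learn an average of $k$ out of $d$ features with regret $O(\log d)$. Warmuth and Amid (2023) asked whether a closed-form function of the past examples can also learn sparse targets efficiently. They proposed three feature-priming rules, which Xu et al. (2026) refuted. We give a negative answer to the general question.

A closed form here is any formula, symmetric in the examples and in the features, that is built from sums and arbitrary entrywise functions using a bounded number of indices. This covers compositions of matrix products, pseudoinverses, thresholding and reweighting. For all $\gamma,\varepsilon>0$, every closed form of depth at most $k^{1-\varepsilon}$ has clipped regret at least $k^\gamma$ on noise-free sequences whose dimension and length are polynomial in $k$. Hence no closed form of subpolynomial depth has regret $\mathrm{poly}(k,\log d,\log T)$.

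A second construction gives regret $\Omega(d^{1/2-\varepsilon})$ for the same class. Both results are unconditional. At polynomial depth, iterated priming attains $O(\log d)$.

## 1. Introduction

When labels depend on few features, one wants regret that grows with the sparsity and only logarithmically with the dimension. Exponentiated gradient achieves this through a long sequence of small updates (Kivinen and Warmuth, 1997). Least squares is given by a single formula, but its regret can be linear in the dimension. Warmuth and Amid (2023) asked whether some formula has the advantages of both. Their candidates *prime* the features: they rescale each column by a data-dependent score and then refit least squares.

Xu et al. (2026) showed that the three proposed scores incur regret $\Omega(\min\{T,\sqrt d\})$, and so miss the benchmark $O(k\log(ed/k))$. Their proofs compute each score explicitly. They leave open whether a better score, further stages, or an entirely different formula could succeed. Hard sequences with one-sparse targets cannot settle this, because averaging the features that agree with all past labels is a closed form with regret $O(\log d)$ on such targets.

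We prove a lower bound for all shallow symmetric formulas at once. Fix the number of indices a formula may use, and constants $\gamma$ and $\varepsilon$. One distribution over sequences, of dimension and length $k^{O(1)}$, forces regret $k^\gamma$ on every formula of depth $k^{1-\varepsilon}$ (Theorem 7). Formula size is unrestricted. The learner may even choose a new formula on each round, after unlimited computation on the history. A guarantee polynomial in $k$ and $\log d$ therefore requires nearly as many sequential operations as there are relevant features.

The proof hides each relevant feature among decoys and arranges these groups in a chain of layers. The examples identify the relevant features at the start of the chain and impose consistency between nearby layers. A shallow formula cannot carry this information to the far end, so it weights relevant features and decoys equally there.

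This alone would be harmless if a small signed correction could repair the fit. We rule that out with an inclusion–exclusion sum, an Euler characteristic, which can change along the chain only at a cost of $k^\gamma$ in $\ell_1$ norm. A bounded example detects this cost, and independent copies of the chain turn it into clipped regret.

A different construction recovers the exponent of Xu et al. for the whole class, up to $\varepsilon$: depth $D$ forces regret $\Omega(d^{1/2-\varepsilon}/D^5)$ (Theorem 9). Finally, one fixed priming rule has regret $O(\log d)$ when iterated polynomially often (Proposition 10). So symmetric formulas can match multiplicative updates, but only at polynomial depth.

## 2. Problem setup

We use the protocol of Xu et al. (2026). On round $t$ the learner computes $w_t\in\mathbb R^d$ from the history $(X,y)$ of $t-1$ examples. It then receives $x_t\in[-1,1]^d$ and predicts $\operatorname{clip}(x_t^\top w_t)$, where clipping is to $[-1,1]$. The label is $y_t=x_t^\top u$ for a fixed $u$, so the regret is
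$$
\mathcal R_T=\sum_{t\le T}\bigl(\operatorname{clip}(x_t^\top w_t)-y_t\bigr)^2 .
$$
In the lower bounds $u=|S|^{-1}\sum_{i\in S}e_i$ is an average of features. Exponentiated gradient then has regret $O(\log d)$. Lower bounds on $\mathcal R_T$ also hold without clipping.

**Closed forms.** We adapt the tensor language of Geerts and Reutter (2022). Each index variable ranges either over the past examples or over the features. *Expressions* are generated by three rules.

1. The entries $X_{s,i}$ and $y_s$, and the indicators $\mathbf 1\{s=s'\}$ and $\mathbf 1\{i=i'\}$, are expressions.
2. If $e_1,\dots,e_m$ are expressions and $f:\mathbb R^m\to\mathbb R$ is any function, then $f(e_1,\dots,e_m)$ is an expression.
3. If $j$ is a free variable of an expression $e$, then $\sum_j e$ is an expression.

The *width* is the largest number of free variables in a subexpression. The *depth* is the nesting depth of sums. A *closed form* is an expression whose only free variable is a feature, so its value is a vector in $\mathbb R^d$.

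An *$(r,D)$-learner* outputs, on each round, the value of a closed form of width at most $r$ and depth at most $D$. It may select that closed form by any randomized procedure that sees the entire ordered history.

**What is covered.** A matrix product needs width three and one level of depth. A maximum or any order statistic needs one level, since power sums determine a multiset.

A spectral function of a symmetric $N\times N$ matrix $H$ needs width three and $\lceil\log_2N\rceil+1$ levels. Indeed, that depth suffices to compute $H,\dots,H^N$ and their traces. The traces determine the eigenvalues, and hence the coefficients of a polynomial in $H$ equal to the desired matrix. Pseudoinverses follow from $Z^\dagger=(Z^\top Z)^\dagger Z^\top$.

In particular, the primed fit $\Pi(X\Pi)^\dagger y$ with diagonal $\Pi$ adds $O(\log d)$ levels. Bounded width and depth $O(L\log(dt))$ therefore cover $L$ stages of:

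- priming with any closed-form score, including leverage scores and partial correlations;
- ridge regression, regression with radial or inner-product kernels, and reweighting of examples;
- thresholding of coefficients or covariances, as in the estimators of Yang et al. (2014).

Tuning, switching and mixing among such rules are included in the choice of closed form.

## 3. A local-symmetry obstruction

A closed form gives equal weights to features exchanged by a symmetry of the history. The same holds for symmetries that exist only locally, provided they can be extended $D$ times.

Call features and past examples *items*. A *local symmetry* is an injective partial map on items that sends features to features and examples to examples, and preserves all labels and entries $X_{s,i}$ within its domain. The next lemma is the standard bijective-game argument (Hella, 1996).

**Lemma 1 (Local symmetry).** Let $\mathcal S_0,\dots,\mathcal S_D$ be families of local symmetries, each closed under restriction. Suppose that for every $j\ge1$ and every $g\in\mathcal S_j$ defined on fewer than $r$ items, there is a permutation $\sigma$ of the items such that
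$$
g\cup\{\iota\mapsto\sigma(\iota)\}\in\mathcal S_{j-1}\quad\text{for every item }\iota .
$$
If $\{i\mapsto i'\}\in\mathcal S_D$, then every closed form $w$ of width at most $r$ and depth at most $D$ has $w_i=w_{i'}$.

*Proof.* We show by structural induction that applying $g\in\mathcal S_j$ to the arguments of an expression of depth at most $j$ preserves its value. Rules 1 and 2 are immediate. A sum has fewer than $r$ free variables. Restrict $g$ to their values and take the corresponding $\sigma$. By induction, the summand at $\iota$ before applying $g$ equals the summand at $\sigma(\iota)$ afterwards. Since $\sigma$ is a permutation, the sums agree. ∎

We next state what is needed to turn equal weights into regret. A *lock with gap $\Gamma$* consists of:

- a list $\mathcal L$ of rows in $[-1,1]^{d_0}$ and a test row $\psi\in[-1,1]^{d_0}$;
- an average of features $u_0$ orthogonal to all these rows;
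- a subspace $U\subseteq\mathbb R^{d_0}$ and a number $M$.

It must have two properties.

**(L1) Blindness.** Consider any history whose features include these $d_0$. Suppose it consists of complete repetitions of $\mathcal L$, extended by zeros and labeled zero, together with rows that are constant on the $d_0$ features. Then every closed form of width at most $r$ and depth at most $D$ restricts to a vector in $U$.

**(L2) Gap.** If $w\in U$ and $|\ell^\top w|\le\eta$ for all $\ell\in\mathcal L$, then $|\psi^\top w-\Gamma\,\mathbf 1^\top w|\le M\eta$.

**Theorem 2 (From a lock to regret).** Given a lock with $\Gamma\ge8$, let $d\ge\Gamma d_0/2$. There is a distribution over sequences of length $\mathrm{poly}(\Gamma,M,|\mathcal L|)$, all realized by one copy of $u_0$, on which every $(r,D)$-learner has $\mathbb E\mathcal R_T\ge\Gamma/8$.

*Proof.* Place $N=\lfloor\Gamma/2\rfloor$ copies of the lock on disjoint features. The comparator is $u_0$ in copy $N$. For $0\le j<N$, let $\mathcal L_j$ consist of:

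- the rows of $\mathcal L$ in every copy, labeled zero;
- the indicator of the union of all copies, labeled one;
- the indicator of each of the copies $1,\dots,j$, labeled zero.

Then $|\mathcal L_j|\le H:=N(|\mathcal L|+1)$. Put $\eta=1/(4\max\{M,N\})$ and $\delta=\eta^2/(2H)$.

The sequence proceeds in batches, starting in state $j=0$. With probability $\delta$, a batch presents $\psi$ in copy $j+1$ with label zero, then presents $\mathcal L_{j+1}$, and moves to state $j+1$. Otherwise it presents $\mathcal L_j$ in uniformly random order. Stop after $\lceil2N/\delta\rceil$ batches or on reaching state $N-1$, and pad with zero examples. The comparator realizes every label.

Let $w$ be the learner's vector at the start of a batch. Exchanging two of the copies $j+1,\dots,N$ is a symmetry of the history. Hence $w$ has the same restriction $w'$ to each of them, and $w'\in U$ by (L1).

If $w$ has clipped loss above $\eta^2$ on some row of $\mathcal L_j$, then the first round of the batch has expected loss at least $(1-\delta)\eta^2/H\ge\delta$.

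Otherwise the copies have total weight at least $1-\eta$, and each of the first $j$ has weight at most $\eta$. Thus $\mathbf 1^\top w'\ge3/(4N)$, and (L2) gives
$$
\psi^\top w'\ge\tfrac32-\tfrac14>1 .
$$
The first round then has loss one with probability $\delta$.

In both cases the expected loss is at least the expected increase of the state. By Chebyshev's inequality, state $N-1$ is reached with probability at least $1-2/N\ge1/2$. Hence $\mathbb E\mathcal R_T\ge(N-1)/2\ge\Gamma/8$. ∎

## 4. A tensor instantiation of the obstruction

We now build a lock whose gap is an arbitrary power of its sparsity. Fix an integer $\tau\ge2$, and put $m=2r$ and $b=m(\tau+1)$. Constants in the construction depend only on $r$ and $\tau$.

Take $n=2\tau(D+1)$ *layers* of $W\ge b^\tau$ *nodes* each, and let $k_0=nW$. We use the following terms.

- A *window* is a run of $\tau$ consecutive layers.
- Two nodes are *adjacent* if they lie in different layers of some window.
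- A *face* is a nonempty set of pairwise adjacent nodes. It is *full* if it has $\tau$ nodes.

Let $\mathbb F$ be a field with $q$ elements and let
$$
V=(\mathbb F^b)^{\otimes\tau}\otimes\mathbb F^\tau .
$$
Call the first $\tau$ factors *slots* and the last one the *clock*. Layer $a$ uses slot $a\bmod\tau$. It has an invertible linear map $Y_a$ acting only on that slot and the clock. For $G\in V$, write $G_a=Y_a\cdots Y_1G$.

Each node $v$ in layer $a$ has a nonzero vector $\lambda_v\in\mathbb F^b$. Write $\lambda_v\lrcorner$ for contraction with $\lambda_v$ in the slot of that layer, and set
$$
K_v=\{G\in V:\lambda_v\lrcorner\, G_a=0\}.
$$

Suppose $v$ lies in the window ending at layer $a'$. The maps $Y_{a+1},\dots,Y_{a'}$ do not touch the slot of $v$, so they commute with its contraction. We may therefore replace $G_a$ by $G_{a'}$ in the definition of $K_v$. For a face $B$ in this window, put $\lambda_B=\bigotimes_{v\in B}\lambda_v$. The kernel of a joint contraction in distinct slots is the sum of the individual kernels, so
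$$
K_B:=\sum_{v\in B}K_v=\{G:\lambda_B\lrcorner\, G_{a'}=0\},
\qquad \operatorname{codim}K_B=\tau b^{\tau-|B|}. \tag{1}
$$

**Lemma 3 (General position).** One can choose $2^{\tau+1}\le q\le k_0^{O(1)}$, the maps $Y_a$ and the vectors $\lambda_v$ so that both of the following hold.

(a) For any $b^j$ pairwise disjoint faces $B$ occupying the same $j$ layers, the tensors $\lambda_B$ form a basis of $(\mathbb F^b)^{\otimes j}$.

(b) Let $P$ be a set of at most $m$ nodes within $2\tau$ consecutive layers, and let $z_v$ be a coset of $K_v$ for each $v\in P$. If $z_v\cap z_{v'}\ne\emptyset$ for all adjacent $v,v'\in P$, then all these cosets have a common point.

Appendix A proves the lemma. Part (b) will give blindness, and part (a) will give the gap.

**The lock.** The features are the pairs $(v,\alpha)$, where $\alpha$ is a coset of $K_v$. The comparator $u_0$ averages the $k_0$ features with $\alpha=K_v$, the *zero coset*. The list $\mathcal L$ has two kinds of rows.

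- For each node $v$ in the first window and each nonzero coset $\alpha$, it has the *pin row* $e_{v,\alpha}$.
- For each adjacent pair $v,v'$, with $v$ in the earlier layer, and each coset $\beta$ of $K_v+K_{v'}$, it has the *consistency row*
$$
\ell_{v,v',\beta}=\sum_{\alpha\subseteq\beta}e_{v,\alpha}-\sum_{\alpha'\subseteq\beta}e_{v',\alpha'} .
$$

Both $d_0$ and $|\mathcal L|$ are $k_0^{O(1)}$. Let $U$ consist of the vectors that are constant on the features of each node in the last window.

**Proposition 4 (Blindness).** Property (L1) holds.

*Proof.* Give each item a *support*. It is $\{v\}$ for a feature or pin row at $v$, it is $\{v,v'\}$ for a consistency row, and it is empty for all other items.

A *shift* on a node set $P$ is a choice of cosets $z_v$ of $K_v$, for $v\in P$, that intersect on adjacent pairs. It acts on items supported in $P$ by
$$
(v,\alpha)\mapsto(v,\alpha+z_v),\qquad
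\ell_{v,v',\beta}\mapsto\ell_{v,v',\beta+z_v}.
$$
Rows stay within their own repetition of $\mathcal L$. Pin rows and items with empty support are fixed. Because $z_v$ meets $z_{v'}$, we have $\beta+z_v=\beta+z_{v'}$. So the action is a local symmetry whenever the shift is zero on the first window.

Suppose a shift on at most $m$ nodes is zero on all layers up to $a$. We claim it extends to any further node $v$ while remaining zero on all layers up to $a-\tau$.

- If $v$ lies in a layer up to $a-\tau$, all its assigned neighbors are zero. Give it the zero coset.
- Otherwise, Lemma 3(b) gives a point $G$ common to the cosets of its assigned neighbors. Set $z_v=G+K_v$.

Let $\mathcal S_j$ consist of the restrictions of actions of shifts that are zero on all layers up to $\tau+2\tau j$. If $g\in\mathcal S_j$ is defined on fewer than $r$ items, it comes from a shift on at most $2r-2$ nodes. For each possible support, extend this shift to that support using the claim at most twice. Let $\sigma$ act on the items with exactly that support through this extension. Then $\sigma$ is a permutation satisfying the hypothesis of Lemma 1.

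A node $v$ in the last window lies beyond layer $\tau+2\tau D$. Every choice of the single coset $z_v$ therefore acts within $\mathcal S_D$. By Lemma 1, all features of $v$ receive equal weight. ∎

For a full face $A$ and a node $v\in A$, let $\xi_{A,v}$ be the vector supported on the features of $v$ with entries
$$
\xi_{A,v}(\alpha)=\sum_{B:\ v\in B\subseteq A}(-1)^{|B|-1}\,\mathbf 1\{\alpha\subseteq K_B\}.
$$
Each node lies in at least $W^{\tau-1}$ full faces. The next lemma shows that the corresponding vectors hardly overlap.

**Lemma 5 (Bounded overlap).** For each feature $(v,\alpha)$, only $O(1)$ full faces $A\ni v$ have $\xi_{A,v}(\alpha)\ne0$. If $\alpha$ is the zero coset, none does.

*Proof.* Fix one of the at most $\tau$ windows containing $v$, and let $a'$ be its last layer. Among faces $B\ni v$ in this window, call $B$ *vanishing* if $\alpha\subseteq K_B$. This property passes to larger faces.

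Suppose some $v'\in A\setminus\{v\}$ belongs to no minimal vanishing face contained in $A$. Adding or removing $v'$ then does not affect whether a subface of $A$ vanishes, so the terms of $\xi_{A,v}(\alpha)$ cancel in pairs. Hence $\xi_{A,v}(\alpha)\ne0$ only if $A$ is a union of at most $\tau$ minimal vanishing faces. For the zero coset, the only minimal vanishing face is $\{v\}$, which proves the second claim.

It remains to bound the number of minimal vanishing faces. The sunflower lemma (Erdős and Rado, 1960) says that more than $j!(p-1)^j$ distinct $j$-element sets include $p$ sets whose pairwise intersections all equal one core.

Suppose more than $\tau!\,b^{\tau^2}$ minimal vanishing faces occupy the same layers. Then $b^\tau$ of them form a sunflower, with core $B_0\ni v$. By minimality the core is not vanishing, so $G'=\lambda_{B_0}\lrcorner\, G_{a'}$ is nonzero for $G\in\alpha$. The petals are disjoint faces on the same layers, and contracting $G'$ with any of them gives zero. By Lemma 3(a) their tensors span, so $G'=0$. This is a contradiction. ∎

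Let $\mathcal A_a$ be the set of full faces in the window starting at layer $a$, for $1\le a\le n'=n-\tau+1$. Write $A^-$ and $A^+$ for the earliest and latest nodes of $A$. Define
$$
\psi_0=\sum_{a=1}^{n'-1}\Bigl(\sum_{A\in\mathcal A_a}\xi_{A,A^-}-\sum_{A\in\mathcal A_{a+1}}\xi_{A,A^+}\Bigr).
$$
By Lemma 5, $\psi_0^\top u_0=0$ and $\|\psi_0\|_\infty\le C_1$ for a constant $C_1\ge1$. The test row is $\psi=\psi_0/C_1$.

**Proposition 6 (Euler-characteristic gap).** Property (L2) holds with $M=k_0^{O(1)}$ and
$$
\frac{W^\tau}{2C_1k_0}\le\Gamma\le 2W^\tau .
$$

*Proof.* First let $\eta=0$. For a face $B$ and a node $v\in B$, put
$$
\varphi(B)=\sum_{\alpha\subseteq K_B}w_{v,\alpha}.
$$
This does not depend on $v$: for $v,v'\in B$, the set $K_B$ is a union of cosets of $K_v+K_{v'}$, so the consistency rows apply. Summing those rows over all cosets also shows that adjacent nodes have equal total weight. The adjacency graph is connected, so every node has total weight $\phi=\mathbf 1^\top w/k_0$.

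For a face $A$, define
$$
\operatorname{Eu}(A)=\sum_{\emptyset\ne B\subseteq A}(-1)^{|B|-1}\varphi(B).
$$
If $A$ is full and $v\in A$, then
$$
\xi_{A,v}^\top w=\operatorname{Eu}(A)-\operatorname{Eu}(A\setminus\{v\}).
$$
The faces $A\setminus\{A^-\}$ for $A\in\mathcal A_a$ and the faces $A\setminus\{A^+\}$ for $A\in\mathcal A_{a+1}$ form the same multiset. Their contributions cancel, and the rest telescopes:
$$
\psi_0^\top w=\sum_{A\in\mathcal A_1}\operatorname{Eu}(A)-\sum_{A\in\mathcal A_{n'}}\operatorname{Eu}(A). \tag{2}
$$

In the first window, the pin rows put all weight on zero cosets. There $\varphi(B)=\phi$ for every $B$, so $\operatorname{Eu}(A)=\phi$.

In the last window, $w$ is uniform on each node. By (1), $\varphi(B)=\phi\, q^{-\tau b^{\tau-|B|}}$. Hence $\operatorname{Eu}(A)=\kappa\phi$, where $\kappa$ is independent of $A$ and $w$, and $|\kappa|\le2^\tau/q\le1/2$.

Equation (2) now gives $\psi^\top w=\Gamma\,\mathbf 1^\top w$ with
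$$
\Gamma=\frac{(1-\kappa)W^\tau}{C_1k_0}.
$$

For $\eta>0$, define $\varphi(B)$ at the earliest node of $B$. Changing that node changes the value by at most $d_0\eta$. Each node's total weight is within $k_0d_0\eta$ of $\phi$, and the pin rows add an error of at most $d_0\eta$. The calculation uses at most $2^\tau nW^\tau$ values $\varphi(B)$, counted with multiplicity. Thus $M=2^{\tau+1}nW^\tau k_0d_0$ suffices. ∎

**Theorem 7 (Superpolynomial sparse regret).** For all $r,\gamma\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For every $k\ge C$ and $d\ge k^C$, there is a distribution over sequences of length $T\le k^C$, all realized by one average of at most $k$ features, on which every $(r,k^{1-\varepsilon})$-learner has
$$
\mathbb E\,\mathcal R_T\ge k^\gamma .
$$

*Proof.* Take $\tau=\lceil(\gamma+2)/\varepsilon\rceil$, $D=\lfloor k^{1-\varepsilon}\rfloor$ and $W=\lfloor k/n\rfloor$. Then $k_0\le k$, and $W\ge k^\varepsilon/(8\tau)\ge b^\tau$ for large $k$. Propositions 4 and 6 give a lock with $\Gamma=\Omega(k^{\varepsilon\tau-1})=\Omega(k^{\gamma+1})$. All its parameters are $k^{O(1)}$. Apply Theorem 2. ∎

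The distribution does not depend on the learner. For a deterministic learner, some fixed sequence in its support attains the bound.

**Corollary 8 (No closed form is attribute-efficient).** No learner using closed forms of bounded width and depth $(dt)^{o(1)}$ guarantees regret $\mathrm{poly}(k,\log d,\log T)$ against averages of at most $k$ features. In particular, none guarantees $O(k\log(ed/k))$.

*Proof.* Suppose the bound has degree $\gamma-1$. Apply Theorem 7 with $\varepsilon=1/2$ and $d=\lceil k^C\rceil$. For large $k$ the depth is at most $\sqrt k$ on every round. The regret is then at least $k^\gamma$, whereas the claimed bound is $O(k^{\gamma-1})$. ∎

## 5. The square-root rate holds for every closed form

The constant $C$ in Theorem 7 is large, so the regret there is a small power of $d$. Allowing a denser comparator gives a much stronger dependence on dimension.

**Theorem 9 (Dimension dependence).** Fix $r\ge1$ and $\varepsilon\in(0,1/4)$. For all large $d$ and all integers $1\le D\le d^{1/10}$, there is a distribution over sequences in $\{-1,0,1\}^d$ of length $d^{O(1)}$, all realized by one average of at most $d^{1/2-\varepsilon}$ features, on which every $(r,D)$-learner has
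$$
\mathbb E\,\mathcal R_T=\Omega_{r,\varepsilon}\bigl(d^{1/2-\varepsilon}/D^5\bigr).
$$

Exponentiated gradient still has regret $O(\log d)$ on these sequences.

The construction again uses layers. Each epoch joins consecutive layers by a new matching of parity constraints. The learner cannot resolve the last layer, so it must err on one of the new constraints. Each informative example is then hidden among sign-flipped copies of itself, which restores local symmetry before the next epoch. Appendix B gives the proof.

## 6. Depth restores the logarithmic rate

Symmetry alone does not prevent sparse learning. Let $d\ge3$ and $p=1+1/\ln d$. Starting from $w=X^\dagger y$, repeat the priming step
$$
\Pi=\operatorname{diag}\bigl((w_i^2+d^{-2})^{(2-p)/4}\bigr),\qquad w\leftarrow\Pi(X\Pi)^\dagger y. \tag{3}
$$

**Proposition 10 (Iterated priming).** With $O(d^{3/2}\log^2d)$ repetitions of (3) per round, $\mathcal R_T=O(\log d)$ on every sequence realized by some $u$ with $\|u\|_1\le1$.

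This rule has width three and polynomial depth. The proof, in Appendix C, combines standard arguments for $p$-norm learning (Gentile, 2003) and reweighted least squares (Daubechies et al., 2010). Together with Theorem 9, it shows that the depth needed for logarithmic regret at bounded width is $d^{\Theta(1)}$.

## 7. Related work

The question is due to Warmuth and Amid (2023), and the closest earlier result is that of Xu et al. (2026). They treat three one-stage rules, with powers and ridge penalties, and obtain tight rates for two of them against one-sparse targets. Their obstruction is that a particular refit prefers nuisance interpolation. In our lock, every interpolant available to a shallow formula must put large weight on nuisance features. We borrow their two-sign idea in Appendix B and their rank bound in Appendix C.

**Invariance lower bounds.** Rotation-invariant algorithms cannot exploit sparsity (Ng, 2004; Warmuth and Vishwanathan, 2005; Ghosh et al., 2026). Priming was designed to escape that argument. We assume only permutation symmetry, which successful sparse learners can share, so our proof must also use depth. The lower bounds for parallel boosting of Long and Servedio (2013) and Karbasi and Larsen (2024) limit rounds of access to a weak learner. Our formulas read the data directly.

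**Symmetric computation.** The formula language follows Brijder et al. (2019) and Geerts and Reutter (2022); the latter relate width and depth to the Weisfeiler–Leman test. Local symmetries arising from linear equations go back to Cai et al. (1992) and Gurevich and Shelah (1996). Fürer (2001) and Berkholz and Nordström (2016) prove depth lower bounds by such methods. Appendix B adapts the small-derivation arguments of Ben-Sasson and Wigderson (2001) and Schoenebeck (2008).

Those depth bounds show that two objects cannot be distinguished. A regret bound also needs the confusion to be expensive under *signed* linear combinations. The main new step is to make that cost an arbitrary power of the sparsity (Lemmas 3 and 5, Proposition 6).

## 8. Scope and limitations

Our closed forms cannot refer to the position of an example or the name of a feature. This excludes updates that carry a weight vector between rounds, and random sketches that mark individual rows or columns. Some restriction of this kind is necessary here: with feature names, $w_i=f(i)$ could be any vector. As in Xu et al., the coefficient vector is fixed before the current input arrives.

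The sequences are adversarial and contain many redundant examples. The regret is a small fraction of the horizon. The theorems therefore do not conflict with guarantees under random designs.

The depth $k^{1-\varepsilon}$ in Theorem 7 is not matched by an upper bound here, and the exponents in Theorem 9 and Proposition 10 are not claimed to be sharp.

## 9. Conclusion

The failure of feature priming extends to every shallow symmetric formula. No choice of score, regularizer or matrix operation gives regret polynomial in $k$ and $\log d$ at bounded width and subpolynomial depth. Such a formula cannot separate relevant features from decoys at the far end of a long chain, and it cannot cheaply compensate for that. With polynomially many stages, priming itself recovers the logarithmic rate of multiplicative updates.

## Appendix A. Proof of the general-position lemma

Treat the entries of the maps $Y_a$ and the vectors $\lambda_v$ as variables. For each requirement we find a polynomial, nonzero over any chosen field, whose nonvanishing implies the requirement.

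For invertibility, use the determinant of each $Y_a$.

For an instance of (a), use the determinant of the tensors $\lambda_B$. The faces are disjoint, so their vectors can be assigned independently to produce the standard tensor basis. The determinant is therefore a nonzero polynomial. Part (a) also ensures that every $\lambda_v$ is nonzero.

**Part (b) as a rank condition.** Fix $P$. For $v$ in layer $a$, identify cosets of $K_v$ with values of the surjection $R_v:G\mapsto\lambda_v\lrcorner\, G_a$. Let $v,v'$ be adjacent, in layers $a<a'$. Their cosets meet exactly when their representatives differ by an element of $K_v+K_{v'}$. By (1), this means
$$
\lambda_{v'}\lrcorner\,(Y_{a'}\cdots Y_{a+1}z_v)=\lambda_v\lrcorner\, z_{v'} .
$$
Let $\partial$ be the matrix of these equations, and let $R=(R_v)_{v\in P}$. Both matrices have constant size and polynomial entries of degree $O(n)$. Also $\partial R=0$ identically.

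Statement (b) says $\ker\partial=\operatorname{im}R$. Equivalently, $\operatorname{rank}\partial+\operatorname{rank}R$ is at least the number of columns of $\partial$. Suppose this holds at one parameter value, and choose a largest nonzero minor of each matrix there. Their product is a nonzero polynomial whose nonvanishing implies the rank condition. It remains to exhibit one such value.

**A parameter value satisfying (b).** Index the basis of one slot and the clock by $[b]\times\{0,\dots,\tau-1\}$. Call the digits $1,\dots,m$ *small* and the other $m\tau$ digits *large*. Let every $Y_a$ permute this basis as follows:

- the pairs (small, any clock) go bijectively to the pairs (large, $\tau-1$);
- a pair $(j,\theta)$ with $j$ large and $\theta\ge1$ goes to $(j,\theta-1)$;
- the pairs (large, $0$) go bijectively to the pairs (small, any clock).

Follow a basis tensor of $V$ through $Y_1,Y_2,\dots$, and let $\omega_a$ be the digit written by $Y_a$. If $\omega_a$ is small, then $Y_{a+\tau}$ reads it, writes a large digit, and sets the clock to $\tau-1$. The clock falls by at most one per step, and a small digit is written only when the clock reads zero. Hence $\omega_{a+\tau},\dots,\omega_{a+2\tau-1}$ are all large.

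Give the nodes of $P$ distinct small digits $j_v$, and set $\lambda_v=e_{j_v}$. For $v$ in layer $a$, the map $R_v$ then records the coordinates of $G$ at the basis tensors with $\omega_a=j_v$.

Two nonadjacent nodes of $P$ lie either in one layer or between $\tau$ and $2\tau-1$ layers apart. In both cases they record disjoint sets of coordinates. Intersecting cosets of adjacent nodes agree on their shared coordinates. The partial assignments $z_v$ therefore combine into one $G$, as required.

**Combining the conditions.** We have $k_0^{O(1)}$ nonzero polynomials, each of degree $O(n)$, and these bounds do not depend on the field. Let $q$ be the least power of two exceeding both $2^{\tau+1}$ and the resulting bound on the degree of their product. A nonzero polynomial of degree less than $q$ does not vanish identically on points of $\mathbb F_q$. Any point where the product is nonzero proves Lemma 3. ∎

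## Appendix B. Proof of the dimension lower bound

### B.1 The sequence

Set
$$
\Delta=\lceil2r/\varepsilon\rceil,\quad n=D(\Delta+1)+1,\quad W=\lfloor d^{1/2-\varepsilon}/n\rfloor,\quad k=nW,\quad h=\lfloor\log_2(d/k)\rfloor .
$$
The nodes are the pairs $(a,j)\in[n]\times\mathbb Z_W$, where $a$ is the layer. The features are the pairs $(v,\alpha)$ with $\alpha\in\mathbb F_2^h$, padded with zero columns. The comparator averages the features $(v,0)$.

There are $W$ epochs. In epoch $t$, every node receives a new *in-port*, and every node outside the last layer receives a new *out-port*. A *wire* joins the out-port of $(a,j)$ to the in-port of $(a+1,j+t)$; we call these two ports *mates*. Over all epochs, any two nodes share at most one wire.

Each port $p$ has an independent uniform *mask* $\mu_p\in\mathbb F_2^h$. Let $\chi_p$ equal $(-1)^{\mu_p\cdot\alpha}$ on the features of the node of $p$, and zero elsewhere.

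Fix a linear code $\mathcal B\subseteq\mathbb F_2^W$ of size at most $2W^\Delta$ whose projection onto any set of at most $\Delta$ coordinates is surjective. To obtain one, choose the columns of a generator matrix greedily, avoiding all sums of fewer than $\Delta$ earlier columns.

The rows of epoch $t$ use that epoch's ports. The first is $\rho_0=\sum_j\chi_{\mathrm{in}(1,j)}$, with label $1/n$. The others have label zero:
$$
\rho_a(c)=\sum_j(-1)^{c_j}\bigl(\chi_{\mathrm{in}(a+1,j+t)}-\chi_{\mathrm{out}(a,j)}\bigr),
\qquad 1\le a<n,\quad c\in\mathcal B .
$$
Write $\rho_a=\rho_a(0)$. The epoch first presents $\rho_a$ for a uniformly random $a\in\{0,\dots,n-1\}$, and then presents its remaining rows. The comparator realizes all labels, and the horizon is $d^{O(1)}$.

### B.2 Small relations

Fix an epoch and consider the history before it. Let $P$ be a set of nodes and $Q$ a set of earlier epochs. A *$(P,Q)$-relation* is a set $F$ of earlier ports such that:

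1. at each node outside $P$, the masks of the ports of $F$ sum to zero;
2. each port of $F$ from an epoch outside $Q$ has a mate in $F$.

Relations are closed under symmetric difference. The *size* of $F$ is the number of nodes it touches, and $F$ is *small* if its size is at most $\Delta$. Consider two events.

**(G1)** Whenever $|P|+|Q|\le r$, no $(P,Q)$-relation has size in $(\Delta,2\Delta]$.

**(G2)** No last-layer node $v$ has a small $(\{v\},\emptyset)$-relation whose masks at $v$ sum to the mask of the new port of $v$.

Put $\theta=k\,2^{2r+1+\Delta-h}$. Since $k/2^h\le2d^{-2\varepsilon}$, we have $\theta\le d^{-\varepsilon}$ for large $d$.

For (G1) at size $j\le2\Delta$, there are at most $W^r$ choices of $Q$ and $(2k)^j$ choices of the nodes and their membership in $P$. There are then at most $4^{rj}$ choices of ports from $Q$ and $2^{\Delta j}$ choices of wires. Condition 1 holds with probability at most $2^{-h(j-r)}$. For $j>\Delta$, the expected number of violations is therefore at most
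$$
(W2^h)^r\theta^j\le d^{\,r-\varepsilon j}\le d^{-r}.
$$

For (G2), add the new port to the relation. The result touches $1\le j\le\Delta+1$ nodes and has mask sum zero at each. The expected number of such sets is at most $k^j\,j\,2^{\Delta j}2^{-hj}\le\theta^j$.

Thus, for large $d$, both events hold with probability at least $1/2$. Assume they do. By (G1), the small $(P,Q)$-relations form a vector space over $\mathbb F_2$ whenever $|P|+|Q|\le r$.

### B.3 Local symmetries

A *position* on $(P,Q)$, with $|P|+|Q|\le r$, specifies a vector $z_v\in\mathbb F_2^h$ for each $v\in P$. It also specifies a codeword $c^{s,a}\in\mathcal B$ for each $s\in Q$ and $1\le a<n$.

A wired port $p$ from an epoch in $Q$ inherits the bit $c_p$ of its wire. The in-ports of layer one have no wire and get $c_p=0$. Writing $v(p)$ for the node of $p$, define
$$
\Lambda(F)=\sum_{p\in F:\ v(p)\in P}\mu_p\cdot z_{v(p)}+\sum_{p\in F:\ \text{epoch of }p\,\in Q}c_p\quad\in\mathbb F_2 .
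$$
The position is *$a$-safe* if $\Lambda$ vanishes on all small $(P,Q)$-relations, and all $z_v$ and $c_p$ vanish in layers up to $a$.

Restricting a position preserves safety. On a relation for the smaller pair, discarded nodes contribute zero by condition 1, and discarded epochs contribute zero by condition 2.

A position acts by $(v,\alpha)\mapsto(v,\alpha+z_v)$ on features and by $\rho_a(c)\mapsto\rho_a(c+c^{s,a})$ on rows of epoch $s$. It fixes the rows $\rho_0$ and the padding features. A single port with node in $P$ and epoch in $Q$ is a small relation, so safety gives $\mu_p\cdot z_{v(p)}=c_p$. The action of a safe position is therefore a local symmetry.

**Lemma 11 (Extension).** Suppose $|P|+|Q|<r$ and $a'=a-\Delta-1\ge0$. Every $a$-safe position extends to an $a'$-safe position on any one further node or earlier epoch.

*Proof.* Let $Z$ be the following space of values for the new data. For a node, $Z=\{0\}$ if the node lies in a layer up to $a'$, and $Z=\mathbb F_2^h$ otherwise. For an epoch $s$, $Z$ consists of the codeword sequences with $c^{s,1}=\dots=c^{s,a'}=0$.

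Write the extended functional as $\Lambda(F)+\beta_F(\zeta)$, where $\Lambda$ contains the old terms and $\zeta\in Z$. We need it to vanish on all small relations for the enlarged pair. These form a vector space, and both terms are linear in $F$. So a solution exists provided $\Lambda(F)=0$ whenever $\beta_F$ vanishes on $Z$.

Take such an $F$. It misses one of the $\Delta+1$ layers $a'+1,\dots,a$. Split it at that layer into $F_{\rm low}$ and $F_{\rm high}$. Wires join consecutive layers, so both parts are relations. Safety gives $\Lambda(F_{\rm low})=0$.

We claim that $F_{\rm high}$ is a relation for the old pair.

- Suppose the new node is touched by $F_{\rm high}$. Then $Z=\mathbb F_2^h$, so the masks of $F$ at that node sum to zero.
- Suppose a port of $F_{\rm high}$ from the new epoch has no mate in $F$. This port lies in a layer at least $a'+2$. Some codeword is one on its wire and zero on the other new-epoch wires that meet $F$ between the same two layers. This gives $\zeta\in Z$ with $\beta_F(\zeta)=1$, a contradiction.

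Hence $\Lambda(F_{\rm high})=0$ as well. ∎

Let $\mathcal S_j$ consist of the restrictions of actions of $j(\Delta+1)$-safe positions. Given $g\in\mathcal S_j$ on fewer than $r$ items, restrict its position to their nodes and epochs. Choose one extension for each further node and each further epoch. The resulting actions define the permutation required by Lemma 1.

Let $v$ be a last-layer node and $p$ its new port. The mask sums at $v$ of small $(\{v\},\emptyset)$-relations form a subspace, which by (G2) excludes $\mu_p$. Choose $z_v$ orthogonal to this subspace with $\mu_p\cdot z_v=1$. This position is $D(\Delta+1)$-safe.

By Lemma 1, the learner's vector satisfies $w_{v,\alpha}=w_{v,\alpha+z_v}$ for all $\alpha$. This shift negates $\chi_p$, so $\chi_p^\top w=0$.

### B.4 The loss

The last layer thus contributes nothing to the sum of the new rows:
$$
\sum_{a=0}^{n-1}\rho_a^\top w=\sum_{v\text{ outside the last layer}}\bigl(\chi_{\mathrm{in}(v)}-\chi_{\mathrm{out}(v)}\bigr)^\top w .
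$$
The masks on the right are independent of $w$ and of the events (G1) and (G2). Exchanging the in-masks and out-masks negates the sum. So, conditionally, it is nonpositive with probability at least $1/2$.

The labels of these $n$ rows sum to $1/n$. When the predictions have nonpositive sum, their shortfalls below the labels total at least $1/n$. Clipping either preserves a shortfall or leaves it at least one, so the clipped shortfalls also total at least $1/n$. By Cauchy–Schwarz, the mean clipped loss over $a$ is at least $n^{-4}$.

The first round of each epoch therefore has expected loss at least $1/(4n^4)$. Summing over epochs gives
$$
\mathbb E\mathcal R_T\ge\frac{W}{4n^4}=\Omega\bigl(d^{1/2-\varepsilon}/D^5\bigr),
$$
which proves Theorem 9. ∎

## Appendix C. Proof of the iterated-priming bound

Put $s_i=(w_i^2+d^{-2})^{1/2}$ and $\Phi(w)=p^{-1}\sum_is_i^p$. The Hessian of $\Phi$ is diagonal, with entries at least $(p-1)s_i^{p-2}$. Since $s_i\ge1/d$, we have $s_i^{2-p}\le e^2s_i^p$. Cauchy–Schwarz gives
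$$
z^\top\nabla^2\Phi(w)\,z\ge\frac{(p-1)\|z\|_1^2}{\sum_is_i^{2-p}}\ge\frac{\|z\|_1^2}{15\,\Phi(w)\ln d}. \tag{4}
$$

**Exact minimizers.** Let $w_t^*$ minimize $\Phi$ among the interpolants of the history before round $t$. Then $\Phi(w_t^*)\le\Phi(u)\le3$. The sets of interpolants are nested, so optimality and (4) imply
$$
\Phi(w_{t+1}^*)-\Phi(w_t^*)\ge\frac{\|w_{t+1}^*-w_t^*\|_1^2}{90\ln d}\ge\frac{(x_t^\top w_t^*-y_t)^2}{90\ln d}.
$$
These minimizers therefore have total loss at most $270\ln d$.

**Convergence.** Consider the quadratic that matches the value and gradient of $\Phi$ at $w$ and has Hessian $\operatorname{diag}(s_i^{p-2})\preceq dI$. It majorizes $\Phi$, because $x\mapsto x^{p/2}$ is concave. Step (3) minimizes it over the interpolants, so $\Phi$ never increases.

The initial vector has Euclidean norm at most one, so $\Phi\le3\sqrt d$ throughout. Write $g=\Phi(w)-\Phi(w_t^*)$. By (4),
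$$
\|w-w_t^*\|_1^2\le90\,g\sqrt d\ln d .
$$
At the point $w+\nu(w_t^*-w)$, the quadratic is at most
$$
\Phi(w)-\nu g+45\,\nu^2g\,d^{3/2}\ln d .
$$
Taking $\nu=1/(90d^{3/2}\ln d)$ shows that each step multiplies $g$ by at most $1-\nu/2$. After $O(d^{3/2}\log^2d)$ steps, $\|w_t-w_t^*\|_1^2\le1/d$.

**Regret.** Every $w_t$ interpolates its history, so it errs only when $x_t$ increases the rank of the design. This happens on at most $d$ rounds. On each of them, the loss is at most twice the loss of $w_t^*$ plus $2/d$. Hence $\mathcal R_T\le540\ln d+2$, which proves Proposition 10. ∎
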